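# The Worst-Case Convergence Rate of Lempel–Ziv Prefetching and a Square-Root Threshold in the Cache Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan and Vitter built a prefetcher $P$ on the Lempel–Ziv tree and showed that, in the limit, it does as well as any finite state prefetcher on every request sequence. They asked for better convergence bounds. For $\alpha$ pages, cache size $k\le\alpha/2$, and $n$ requests, we show that the expected fault rate of $P$ exceeds that of the best $s$-state prefetcher by at most $\sqrt{\Gamma\ln s/\ln n}$ plus a lower-order term, where $\Gamma=\Gamma(\alpha,k)$ is explicit. We construct sequences showing that this constant is exact as $n\to\infty$ and then $s\to\infty$, and that no other rule at the nodes of the tree improves it. For large $\alpha$, the constant is asymptotic to $(\ln\alpha)^2/(8\ln(\alpha/k))$ when $k\le\sqrt\alpha$ and to $(\ln k)/2$ when $k\ge\sqrt\alpha$.

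We also study large databases, where $n=\alpha^L$, $k=\lfloor\alpha^\kappa\rfloor$ with $\kappa<1$, and $\alpha\to\infty$. There a polynomial-time prefetcher divides the leading term by $\sqrt2$. Under the noisy XOR hypothesis, no polynomial-time prefetcher gains more, as $L\to\infty$ and then $s\to\infty$.

**Key words.** prefetching, finite state prefetchers, fault rate, Lempel–Ziv parsing, lower bounds, prediction

**AMS subject classifications.** 68Q17, 68Q25, 68T05, 68P30

## 1. Introduction

A program that requests a page outside its cache must wait for slow memory. A prefetcher avoids some of these *faults* by loading pages in advance. In *pure prefetching*, it may choose any $k$ of the $\alpha$ pages before each request.

Krishnan and Vitter [13] compare an online prefetcher with the best finite state prefetcher (FSP) for the sequence at hand. Their algorithm $P$ runs a randomized frequency-counting rule at each node of the Lempel–Ziv tree [19]. It uses constant expected time per prefetched page, and its excess fault rate over any FSP vanishes in the limit. They leave open how much the convergence bounds can be improved without losing efficiency. We determine the worst-case rate of $P$, including its dependence on the cache size, and we bound what other efficient algorithms can gain.

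### 1.1. Earlier analyses

The analysis in [13] follows that of Feder, Merhav, and Gutman [7] for binary prediction. An $m$th-order Markov prefetcher comes within $O(\sqrt{\log s/m})$ of any $s$-state FSP, and for fixed $m$, algorithm $P$ comes within $O(\log\log n/\sqrt{\log n})$ of that Markov prefetcher. The second step gives up the first $m$ requests of every phrase, so optimizing $m$ yields a bound of order $(\log n)^{-1/3}$ at best. The hidden constants depend on $\alpha$ and $k$.

Joshi and Sinha [10] give another Lempel–Ziv prefetcher with data-dependent bounds, and Ziv and Merhav [20] study competition with context trees. For one state and $k\le\alpha/2$, the optimal excess is known to be $\Theta(\sqrt{k/n})$ for large $n$ [3, 15]. We know of no earlier determination of the leading constant of $P$ against FSPs.

The closest computational lower bounds concern hidden Markov sources. Under a hardness assumption, Sharan, Kakade, Liang, and Valiant [16] show that efficient prediction with error $\varepsilon$ needs $\alpha^{\Omega(\log s/\varepsilon)}$ observations. Their upper bound for $\ell_1$ error has $\varepsilon^2$ in place of $\varepsilon$. Han, Jiang, and Wu [8] prove related bounds for logarithmic loss. We borrow from these works the idea of hiding parities in the state. Neither treats caches or obtains matching constants.

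### 1.2. This paper

The main loss of $P$ comes from forgetting the opponent's state at the end of each phrase. Intuitively, a hard sequence needs two kinds of requests. *Hot* requests are spread over about $2k$ pages, and knowing the state helps to predict them. *Cold* requests are spread over the whole database. They are nearly unpredictable, but they shorten the phrases and so make $P$ forget more often. Cold requests pay off for the adversary when $k$ is below about $\sqrt\alpha$.

Section 2 states the results, and section 3 examines the constant that expresses this tradeoff. Section 4 proves the upper bound for $P$, and section 5 constructs the matching sequences. Section 6 treats polynomial-time prefetchers.

## 2. Analysis model and main results

The pages are $A=\{0,\dots,\alpha-1\}$. Throughout, $1\le k\le\alpha/2$, $s\ge2$, and $L=\log_\alpha n\ge2$.

**Definition 1.** An FSP has a start state, a deterministic next-state function, and a set of $k$ pages to prefetch in each state. (Randomizing these sets does not help the best FSP [13].) Let $\mathcal F(s)$ be the class of FSPs with at most $s$ states. For an online prefetcher $X$, put
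$$\mathit{Excess}_X(n,s)=\max_{\sigma\in A^n}\Big(\mathit{Fault}_X(\sigma)-\min_{F\in\mathcal F(s)}\mathit{Fault}_F(\sigma)\Big),$$
where $\mathit{Fault}$ is the expected number of faults divided by $n$. A request that is not a fault is a *hit*.

The Lempel–Ziv parse cuts $\sigma$ into phrases, each the shortest string that is not an earlier phrase. The last phrase may be incomplete. The current *node* $z$ is the part of the current phrase read so far, and $x(z)$ is the sequence of earlier requests made at $z$.

**Definition 2.** A *tree prefetcher* chooses its cache as a randomized function of $z$ and $x(z)$. The function may depend on $\alpha,k,n,s$ and may take any amount of time to compute.

Algorithm $P$ is the following tree prefetcher. It divides $x(z)$ into *phases*, called $r$-subsequences in [13]. Phase 0 has length 2, and phase $j\ge1$ has length $3\cdot4^{j-1}$. In phase $j$, it draws $k$ pages without replacement with weights $f_a^r$, where $r=2^j$ and $f_a$ is the count of page $a$ so far in the phase. If fewer than $k$ counts are positive, it takes those pages and fills the cache arbitrarily.

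**Definition 3.** For integers $k\le m\le\alpha$, let $v_m=\frac km(1-\frac km)$. Define
$$Z(\theta)=\max_{k\le m\le\alpha}\big(\alpha-m+me^{\theta v_m}\big),\qquad \Gamma(\alpha,k)=\min_{\theta>0}\frac{(\ln Z(\theta))^2}{2\theta}.$$

For example, $\Gamma(2,1)=(\ln2)/2$.

**Theorem 1.** *With an absolute implied constant,*
$$\mathit{Excess}_P(n,s)\le\sqrt{\frac{\Gamma(\alpha,k)\ln s}{\ln n}}+O\Big(\frac{\ln(sL)}{L}\Big).$$

**Theorem 2.** *Fix $\alpha$, $k$, and $\varepsilon>0$. For all sufficiently large $s$ and all $n\ge n_0(s)$, every tree prefetcher $X$ satisfies*
$$\mathit{Excess}_X(n,s)\ge(1-\varepsilon)\sqrt{\frac{\Gamma(\alpha,k)\ln s}{\ln n}}.$$

Thus, in this limit, no replacement for the boosted counts of $P$ improves even the leading constant. That constant changes form at $k=\sqrt\alpha$.

**Theorem 3.** *Let $\kappa=\log_\alpha k$. As $\alpha\to\infty$, uniformly in $k\le\alpha/2$,*
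$$\Gamma(\alpha,k)=\gamma(\kappa)\ln\alpha+O(\ln\ln\alpha),\qquad
\gamma(\kappa)=\begin{cases}\dfrac1{8(1-\kappa)}&\text{if }\kappa\le\frac12,\\[2mm] \kappa/2&\text{if }\kappa\ge\frac12.\end{cases}$$

A lower bound of this size requires some restriction on the prefetcher. Exponential weighting [4] over all FSPs has excess $O(\sqrt{s\alpha\ln(2s)/n})$, although its running time is exponential in $\alpha$.

We therefore turn to large databases and restrict only the running time. In Theorems 4 and 5, the numbers $\kappa\in[0,1)$ and $s$ and the integer $L$ are fixed, while $k=\lfloor\alpha^\kappa\rfloor$, $n=\alpha^L$, and $\alpha\to\infty$. *Polynomial time* means time polynomial in $n$, and hence in $\alpha$. Theorem 1 gives the leading term $\sqrt{\gamma(\kappa)\ln s/L}$ here.

**Theorem 4.** *There is a polynomial-time prefetcher $Q$, given $\alpha,k,n$, with*
$$\limsup_{\alpha\to\infty}\mathit{Excess}_Q(n,s)\le\sqrt{\frac{\gamma(\kappa)\ln s}{2L}}+O\Big(\frac{\ln s}L\Big).$$

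The converse uses a standard conjecture, also known as sparse learning parity with noise. See [1] for an early form, [2] for algorithms at the threshold, and [12] for supporting lower bounds.

**Noisy XOR hypothesis.** Fix $d\ge3$, $\delta>0$, and $0<\nu<1/2$, and choose $x\in\mathbb F_2^N$ uniformly. A sample consists of independent uniform indices $i_1,\dots,i_d\in[N]$ and the bit $x_{i_1}+\dots+x_{i_d}$, flipped with probability $\nu$. Polynomial-size circuits have advantage $o(1)$ in distinguishing $N^{d/2-\delta}$ independent samples from samples whose bits are uniform.

**Theorem 5.** *Assume the noisy XOR hypothesis, and fix $\kappa$ and $\varepsilon>0$. For all sufficiently large $s$ and all $L\ge L_0(s)$, every polynomial-time prefetcher $X$ satisfies*
$$\liminf_{\alpha\to\infty}\mathit{Excess}_X(n,s)\ge(1-\varepsilon)\sqrt{\frac{\gamma(\kappa)\ln s}{2L}}.$$

## 3. The constant $\Gamma$

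Since $v_m\le1/4=v_{2k}$, we have $\max(\alpha,ke^{\theta/4})\le Z(\theta)\le\alpha e^{\theta/4}$. Taking $\theta=4\ln\alpha$ gives $\Gamma\le(\ln\alpha)/2$. The lower bounds on $Z$ then show that the minimum in Definition 3 is attained, and that a minimizer satisfies
$$\ln\alpha\le\theta\le16\ln\alpha.\tag{1}$$

*Proof of Theorem 3.* If $m\le k\theta$, then $me^{\theta v_m}\le k\theta e^{\theta/4}$. Otherwise $\theta v_m\le1$, so $me^{\theta v_m}\le e\alpha$. Hence on the range (1),
$$\ln Z(\theta)=\max(\ln\alpha,\ \ln k+\theta/4)+O(\ln\ln\alpha).$$
The function $\max(\ln\alpha,\ln k+\theta/4)^2/(2\theta)$ is least at $\theta=4\max(\ln k,\ln(\alpha/k))$. This point lies in the range (1), and the value there is $\gamma(\kappa)\ln\alpha$. ∎

From now on $\theta$ denotes a minimizer and $Z=Z(\theta)$. Suppose $m$ attains the maximum defining $Z$. Consider the distribution that gives probability $e^{\theta v_m}/Z$ to each of $m$ hot pages and $1/Z$ to each other page. Let $u_m$ be its total hot probability. Its entropy is $H_m=\ln Z-\theta u_mv_m$.

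**Lemma 1.** *There are maximizers $m,m'$ and a convex combination $(v,H)$ of $(u_mv_m,H_m)$ and $(u_{m'}v_{m'},H_{m'})$ such that $2vH=\Gamma$.*

*Proof.* The left and right derivatives of $\ln Z(\cdot)$ at $\theta$ equal $u_mv_m$ and $u_{m'}v_{m'}$ for some maximizers $m,m'$. By the minimality of $\theta$, the number $v=(\ln Z)/(2\theta)$ lies between them. The corresponding combination of the entropies is $H=\ln Z-\theta v=(\ln Z)/2$. ∎

## 4. The upper bound for $P$

We compare both $P$ and the FSP with the *best labeling*, which assigns to each node the fixed cache that is best for it in hindsight. All implied constants in this section are absolute.

### 4.1. The best labeling is close to the best FSP

Fix $F\in\mathcal F(s)$. Let $h_q(z)$ be the number of hits of $F$ on the string $z$ when started in state $q$. The *profile* of $z$ lists $h_q(z)$ and the final state for every $q$.

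We put exponential weights on the start states [4] and subtract a common level from the resulting gains, as in [17]. The key point is part (b) below, which limits how many pages can be costly at one node.

**Lemma 2.** *For $0<\eta\le1/2$ there is a number $\beta$ with $\eta/2\le\beta\le\eta/2+O(\eta^2)$ for which the following holds. There are numbers $p(a|z)\in[0,1]$ and charges $\chi(a|z)\ge0$, depending on $z$ only through its profile, such that $\sum_ap(a|z)=k$ and:*

*(a) for every string $w$ and state $q$, writing $\chi(w)=\sum_j\chi(w_j|w_{<j})$,*
$$h_q(w)\le\sum_jp(w_j|w_{<j})+\frac{\ln s}\eta+\beta\chi(w);$$

*(b) $\sum_ae^{\theta\chi(a|z)}\le Z$ for every $z$.*

*Proof.* Let $\Psi(z)=\eta^{-1}\ln\sum_qe^{\eta h_q(z)}$. Give start state $q$ probability proportional to $e^{\eta h_q(z)}$, and let $x_a$ be the probability that $F$ prefetches $a$ after reading $z$. Then $\sum_ax_a=k$ and
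$$g_a:=\Psi(za)-\Psi(z)=\eta^{-1}\ln\big(1+(e^\eta-1)x_a\big)\in[x_a,1].$$
Put $\eta'=(e^\eta-1-\eta)/\eta<1/3$ and $\beta=\eta'/(1-2\eta')$. For $y\le1$ we have $e^{\eta y}\le1+\eta y+\eta\eta'y^2$. Applying this to a centered Bernoulli variable gives $g_a-x_a\le\eta'x_a(1-x_a)$.

Choose $\delta\ge0$ with $\sum_a(g_a-\delta)_+=k$, and set
$$p(a|z)=(g_a-\delta)_+,\qquad\chi(a|z)=\min(g_a,\delta)/\beta.$$
Then $g_a=p(a|z)+\beta\chi(a|z)$. Part (a) follows by telescoping $\Psi$, which starts at no more than $(\ln s)/\eta$ and ends at no less than $h_q(w)$.

For (b), let $m\ge k$ be the number of pages with $g_a>\delta$, and put
$$\Delta=\sum_a\min(g_a,\delta)=\sum_a(g_a-x_a).$$
The other $\alpha-m$ pages have total $x$-mass $y\le\Delta$. Therefore $\sum_ax_a^2\ge(k-y)^2/m\ge k^2/m-2\Delta$, and
$$\Delta\le\eta'\Big(k-\sum_ax_a^2\Big)\le\eta'(mv_m+2\Delta).$$
Thus $m\delta\le\Delta\le\beta mv_m$. So every charge lies in $[0,v_m]$, and the charges sum to at most $mv_m$. By convexity,
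$$\sum_a\big(e^{\theta\chi(a|z)}-1\big)\le m\big(e^{\theta v_m}-1\big),$$
which gives (b). ∎

By (b), the function $\pi(w)=e^{\theta\chi(w)}Z^{-|w|}$ has total mass at most 1 on the strings of each length. This lets us use a form of Ziv's inequality [5].

**Lemma 3.** *Suppose $\pi>0$ has mass at most 1 on the strings of each length. Let $w_1,\dots,w_c$ be nonempty strings of mean length $\ell$, none listed more than $M$ times. Then*
$$-\sum_i\ln\pi(w_i)\ge c\ln\frac{c}{2M\ell^2}.$$

*Proof.* We have $\sum_i\pi(w_i)/(2|w_i|^2)\le M$. Apply the arithmetic–geometric mean inequality to these terms and to the lengths. ∎

Suppose $\sigma$ has $c$ phrases, with mean length $\ell=n/c$ and total charge $C$. We may take $M=2$. With $\pi(w)=\alpha^{-|w|}$, Lemma 3 gives $L\le\ell+\log_2(4\ell^3)\le6\ell$, so
$$c\le6n/L.\tag{2}$$
With the function $\pi$ defined by the charges, it gives
$$c\ln n+\theta C\le n\ln Z+c\ln(4\ell^3).\tag{3}$$

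Theorem 1 is trivial unless $L\ge128\ln s$. In that case $\eta=\sqrt{2\theta\ln s/\ln n}$ is at most $1/2$, by (1). At each node $z$, the best fixed cache earns at least as many hits as the fractional cache $p(\cdot|z)$. By Lemma 2(a), the best labeling therefore trails $F$ by at most
$$\frac{c\ln s}\eta+\beta C\ \le\ \frac\beta\theta\,(c\ln n+\theta C)\ \le\ n\sqrt{\frac{\Gamma\ln s}{\ln n}}+O\Big(\frac{n\ln(sL)}L\Big)\tag{4}$$
hits. The last step uses (2), (3), and the identity $\eta\ln Z/(2\theta)=\sqrt{\Gamma\ln s/\ln n}$. Both this quantity and $\eta$ are $O(\sqrt{\ln s/L})$.

### 4.2. Algorithm $P$ is close to the best labeling

The one-node bound of [13] contains a factor $\alpha k^2$. We need an estimate without it.

**Lemma 4.** *The expected number of faults of $P$ exceeds that of the best labeling by $O(n/L+c\ln L)$.*

*Proof.* Consider a node that receives $N$ requests for $d$ distinct pages, and let $\mathit{Reg}$ be its contribution. Fix a most frequent page at the node. Call a request *light* if it is for any other page, and *rare* if its page occurs at most $N^{7/8}$ times at the node. Phase 0 costs at most two faults, so we consider phases with $r\ge2$. We prove three bounds.

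*(i) $\mathit{Reg}\le3\cdot\#\text{light}+O(\ln2N)$.*

Suppose a phase has $y$ light requests. When the most frequent page has count $f\ge1$, the probability that it is not drawn first is at most $\min(1,(y/f)^r)$. These bounds sum over $f$ to at most $2y$. So the phase has at most $1+3y$ expected faults.

*(ii) If $N\le k$, then $\mathit{Reg}\le N/L+O(d\ln L)$.*

Every page with positive count is cached, so each phase has at most $d$ faults. The phases before the last $O(\ln L)$ contain at most $N/L$ requests in total.

*(iii) $\mathit{Reg}\le\#\text{rare}+O(N^{0.9})$, and the first term may be omitted if $N>k^8$.*

We use a perturbed-leader argument [11]. Let $G_a=E_a^{-1/r}$, where the $E_a$ are independent unit exponentials. The $k$ pages with the largest scores $G_af_a$ have the same distribution as the cache of $P$ [18]. The request sequence is fixed, so in computing expectations we may use the same $G_a$ throughout a phase.

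The variable $r\ln G_a$ is standard Gumbel. Hence $\mathbb EG_a\ge1$, $\mathbb E|G_a-1|=O(1/r)$, and $\ln G_a$ has density at most $r$.

Put $J=4N^{3/4}$, and let $\Phi$ be the sum of the $k$ largest values $(G_af_a-J)_+$. Consider a request that raises $f_a$ from $f$ to $f+1$. Let $\zeta$ be the $k$th largest score among the other pages. The potential $\Phi$ rises by at most $G_a$, and it rises only if $G_a(f+1)>\max(\zeta,J)$.

If $f<J/2$, a rise requires $G_a>4/3$, which has probability $O(1/r)$. If $f\ge J/2$, a rise without a hit requires $G_af\le\zeta<G_a(f+1)$, which has probability at most $r/f\le2r/J$. So the expected rise is at most $\Pr(\text{hit})+O(1/r+r/J)$.

Let $S$ be the best fixed cache for the phase. By Jensen's inequality, $\mathbb E\Phi\ge\sum_{a\in S}(f_a-J)_+$ at the end of the phase. If the phase has length $N'$, then $P$ therefore trails $S$ by at most
$$\sum_{a\in S}\min(f_a,J)+O(N'/r+N'r/J).$$
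Since $N'\le r^2\le4N$ and $r$ doubles between phases, the error terms total $O(N^{3/4})$.

At most $N^{1/8}$ pages are not rare. Over all phases they contribute $O(N^{1/8}J\ln2N)=O(N^{0.9})$ to the first sum, and the rare pages contribute at most $\#\text{rare}$. If $k<N^{1/8}$, the bound $O(N^{0.9})$ covers all of $S$. This proves (iii).

Now sum over the nodes. Use (i) when $N\le L^{10}$, (ii) when $L^{10}<N\le k$, and (iii) otherwise. At most $c$ nodes receive requests, and their values of $d$ sum to at most $c$.

Along a phrase, $N$ never increases. A light request at least halves it, and a rare request reduces it to at most $N^{7/8}$. So each phrase has $O(\ln L)$ light requests at nodes with $N\le L^{10}$, and $O(1)$ rare requests at nodes with $k<N\le k^8$. Finally, $N^{0.9}\le N/L$ when $N>L^{10}$. The total is $O(n/L+c\ln L)$. ∎

Theorem 1 follows from (2), (4), and Lemma 4.

## 5. Worst-case sequences for tree prefetchers

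In this section we prove Theorem 2. Near the end of each phrase we announce how best to predict the next one. An FSP can carry this advice across the boundary, but a tree prefetcher cannot.

Let $\mu_K$ be the expected maximum of $K$ independent standard normal variables. As in lower bounds for expert advice [4], we use $\mu_K^2\sim2\ln K$. Implied constants in this section may depend on everything except $n$.

### 5.1. Frames and words

Take $m,m',v,H$ from Lemma 1. Split $D$ positions into two parts in the proportions of its convex combination, rounded to integers. Put $m_j=m$ in the first part and $m_j=m'$ in the second. The *hot* pages at position $j$ are $0,\dots,m_j-1$.

A *frame* is a string of length $D$ in which at least a fraction $u_m$ of the first part, and at least a fraction $u_{m'}$ of the second, is hot. Let $\mathcal A$ be the set of frames, and let $a$ be uniform in $\mathcal A$. Using Stirling's formula, fix $D$ so large that
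$$\ln|\mathcal A|\ge(1-\varepsilon)H(D+1),\qquad V:=\sum_j\Pr(a_j\text{ hot})\,v_{m_j}\ge(1-\varepsilon)v(D+1).\tag{5}$$

Replacing any letter of a frame by a hot page gives another frame. Hence, given any prefix, the hot pages are equally likely to come next, and no page is more likely. A predictor whose only information about $a$ is the current prefix thus has expected hits at most
$$\sum_j\frac k{m_j}\Pr(a_j\text{ hot}).$$
We call this number the *baseline*.

A *plan* $\omega$ specifies a set $\omega(j)$ of $k$ hot pages for each position $j$. Let $\Omega$ be the set of plans, and define
$$Y_\omega(a)=\sum_j\Big(\mathbf 1[a_j\in\omega(j)]-\frac k{m_j}\mathbf 1[a_j\text{ hot}]\Big).$$
Given which positions are hot, their letters are independent and uniform. So $Y_\omega$ has mean 0 and variance $V$. Also, $\sum_\omega Y_\omega(a)=0$ for every $a$.

Fix $K=2^b$ and an integer $B$, and build longer strings as follows.

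- A *round* has one frame for each tuple $(\omega_1,\dots,\omega_K)\in\Omega^K$, followed by a flag, which is page 0 or page 1. Its length is $J=D|\Omega|^K+1$.
- A *segment* has $R\ge2$ rounds. Its last flag is 1, and its other flags are 0.
- A *word* has $B$ segments, and so has length $d=BRJ$.

Let $\mathcal W$ be the set of words. Take $R$ as large as possible subject to $|\mathcal W|\le n/\ln^4n$. Then $|\mathcal W|=\Theta(n/\ln^4n)$ and $d=\Theta(\ln n)$. By (5),
$$d\le\frac{\ln n}{(1-\varepsilon)H}.\tag{6}$$

*Strategy* $i\in[K]$ follows plan $\omega_i$ on the frame indexed by $(\omega_1,\dots,\omega_K)$. Its *score* is the sum of the corresponding values $Y_{\omega_i}$. On a uniform round, the $K$ scores have mean 0 and variance $|\Omega|^KV$. They are uncorrelated because $\sum_\omega Y_\omega=0$.

The *advice* $\lambda(w)\in[K]^B$ lists a highest-scoring strategy for each segment of $w$. By the central limit theorem and uniform integrability, following the advice on a uniform word beats the baselines of its frames in expectation by
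$$(1-o(1))\,B\mu_K\sqrt{R|\Omega|^KV}\ \ge\ (1-o(1))\,\mu_K\sqrt{(1-\varepsilon)Bvd}.\tag{7}$$

### 5.2. Aligning the words with the parse

Encode advice as $Bb$ bits, each preceded by a 0. A *stem* consists of the marker $1^{2J}0$, a word, and any encoded advice. All stems have the same length. A *tag* is a nonempty binary string without two consecutive 1s. Order the tags by length, breaking ties arbitrarily.

The request sequence begins with every nonempty prefix of a stem, each listed once, in order of length. These prefixes are exactly the initial phrases. Their total length is $O(|\mathcal W|d^2)=O(n/\ln^2n)$.

Next, draw independent uniform words $w_1,w_2,\dots$ and append $\lceil n/d\rceil$ *blocks*. Block $i$ is the stem with word $w_i$ and advice $\lambda(w_{i+1})$, followed by the first tag not yet used with that stem. Each block is new, and all its proper prefixes are already in the tree. So each block is exactly one phrase.

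The expected rank of a block's tag is at most $1+n/|\mathcal W|$. The number of tags grows exponentially with their length, so the expected length of the tag is $O(\ln\ln n)$. Finally, truncate the sequence to length $n$. This removes $O(n\ln\ln n/\ln n)$ requests in expectation.

*The tree prefetcher.* At a frame position in block $i$, the node $z$ consists of the marker and a prefix of $w_i$. Given $z$, the history $x(z)$ is determined by $w_1,\dots,w_{i-1}$, since advice and tags lie deeper in the tree. Hence the prefetcher earns at most the baseline on each frame.

*The FSP.* Our machine stores the advice, its position within a round, and the segment number. On frames it follows the advised strategy. On flags it prefetches page 0, and a flag 1 moves it to the next segment. After the word, it overwrites the stored advice bit by bit and waits.

The machine also counts consecutive 1s up to $2J$, and it starts a new word whenever it reads $1^{2J}0$. No such run of 1s occurs in a block after its marker. So the machine is aligned with every block, and it holds the correct advice from the second block on. It has at most $C_0BK^B$ states, where $C_0$ is independent of $B$ and $n$. Outside the frames, it incurs $O(\ln\ln n)$ expected faults per block.

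By (6), (7), and Lemma 1, the expected difference in fault rates is at least
$$(1-o(1))(1-\varepsilon)\sqrt{\frac{\mu_K^2B\,\Gamma}{2\ln n}}-O\Big(\frac{\ln\ln n}{\ln n}\Big).$$
Some fixed sequence attains at least this expectation. Choose $K$ with $\mu_K^2\ge2(1-\varepsilon)\ln K$, and take the largest $B$ with $C_0BK^B\le s$. For large $s$, we have $B\ge(1-\varepsilon)\ln s/\ln K$. Rescaling $\varepsilon$ proves Theorem 2. ∎

## 6. Polynomial-time prediction

### 6.1. Forgetting half as often

To prove Theorem 4, we keep the context through two phrases. There are too many pairs of phrases to learn separately, so we treat them as the entries of a matrix. This parallels the flattening used to refute XOR formulas [2].

We use the following case of a theorem of Hazan, Kale, and Shalev-Shwartz [9, Theorem 1]. In each of $n$ rounds, a learner is given a position in a $D\times D$ matrix, predicts a value in $[-1,1]$, and suffers a convex 2-Lipschitz loss. For $b\ge1$, a polynomial-time learner has regret $O(b\sqrt{Dn\ln D})$ against every $W\in[-1,1]^{D\times D}$ such that
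$$\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix}$$
is a difference of two positive semidefinite matrices with diagonal entries at most $b$.

This condition holds whenever $W$ has at most $b$ distinct rows. Indeed, write $W=UV^{\mathsf T}$, where each row of $U$ is a standard basis vector and $V^{\mathsf T}$ lists the distinct rows. Then take half the Gram matrices of the rows of $\binom UV$ and of $\binom U{-V}$.

**The algorithm $Q$.** We may assume $L\ge128\ln s$. Start with a root and its $\alpha$ children. A phrase is a path from the root to a leaf. A leaf of depth less than $L^2$ receives $\alpha$ children once it has ended $M=\alpha^{10}$ phrases. The tree has at most $D=O(n/\alpha^9)$ nodes, which we number as they are created.

Group the phrases into consecutive pairs. The *context* of a request is $(y,z)$, where $z$ is the current node. The string $y$ is empty during the first phrase of a pair, and it equals that phrase during the second.

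Run one matrix learner for each page, with $b=\alpha$ and with the context as the position. Let $\xi\in[-1,1]^\alpha$ be the vector of their predictions. Let $\hat p$ be its Euclidean projection onto
$$\mathcal P=\Big\{p\in[0,1]^\alpha:\sum_ap_a=k\Big\}.$$
Prefetch $k$ pages with marginal probabilities $\hat p$, using systematic sampling [14].

When page $a$ is requested, form the convex function $\phi(p)=-p_a+\operatorname{dist}(p,\mathcal P)$, as in [6]. Take a subgradient $g$ of $\phi$ at $\xi$; its entries lie in $[-2,2]$. Give learner $i$ the linear loss with slope $g_i$.

*Proof of Theorem 4.* For every $p\in\mathcal P$,
$$p_a-\hat p_a\le\phi(\xi)-\phi(p)\le\langle g,\xi-p\rangle.$$
Fix $F$, and apply Lemma 2 with $\eta=\sqrt{\theta\ln s/\ln n}$. Strings of length at most $L^2$ have at most $S=(s(L^2+1))^s$ profiles. So for each $a$, the matrix with entries $p(a|yz)$ has at most $S$ distinct rows, and $S\le\alpha$ for large $\alpha$. Summing the learners' regrets shows that $Q$ trails the fractional caches $p(\cdot|yz)$ by $O(\alpha^2\sqrt{Dn\ln D})=o(n)$ hits.

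Ignore the last pair if it is incomplete; it has at most $2L^2$ requests. Let $c$ be the number of remaining phrases, and let $C$ be the total charge of the pairs. By Lemma 2(a), the fractional caches trail $F$ by at most
$$\frac{c\ln s}{2\eta}+\beta C\le\frac\beta\theta(c\ln n+\theta C).\tag{8}$$

Each profile $\rho$ defines a function $\pi_\rho(w)=e^{\theta\chi(w|\rho)}Z^{-|w|}$, where $\chi(w|\rho)$ is the charge of $w$ after a string with profile $\rho$. Each $\pi_\rho$ has mass at most 1 on every length, and so does $\pi=S^{-1}\sum_\rho\pi_\rho$. Moreover, $\pi_\rho\le\min(1,S\pi)$.

Let $c'\ge c-n/L^2$ be the number of phrases shorter than $L^2$. Each of them occurs at most $M$ times, so Lemma 3 gives
$$n\ln Z-\theta C\ge\max\Big(0,\ c'\ln\frac{c'}{2MSL^4}\Big).$$
If $c'\ge n/L^2$, the last logarithm is at least $(1-11/L)\ln n$ for large $\alpha$. Otherwise $c\le2n/L^2$. Since $\ln n\le L\ln Z$, both cases give
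$$c\ln n+\theta C\le(1+O(1/L))\,n\ln Z.$$
Substitute this in (8), and use $\eta\ln Z/(2\theta)=\sqrt{\Gamma\ln s/(2\ln n)}$ and Theorem 3. ∎

### 6.2. No further gain is possible

We now prove Theorem 5 by replacing the announced advice of section 5 with noisy parities. Their computations are staggered, so that nearly all of the FSP's memory is accumulating parities at all times.

**Parameters.** Direct maximization shows that
$$2\gamma(\kappa)=\max_{0\le u\le1}u(1-u+\kappa u).$$
Choose integers $q,h\ge1$ and $g\ge0$ such that $q/(q+1)>\kappa$ and, with $q'=\lfloor\kappa q\rfloor$ and $u=h/(h+g)$,
$$\psi:=u\cdot\frac{uq'+(1-u)q}{q+1}\ge2(1-\varepsilon)\gamma(\kappa).$$
Choose $K=2^b$ with $\mu_K^2\ge2(1-\varepsilon)\ln K$, and put $\nu=\varepsilon/(2b)$. Let $B$ be the largest integer with $2K^{B+1}\le s$. Let $R$ be the least integer with
$$d:=BKR(hq'+gq)>2L(q+1).$$
None of these parameters depends on $\alpha$. Put $N=\lfloor\alpha^{1/(q+1)}\rfloor$, so that $n\le N^{d/2-1/4}$ for large $\alpha$.

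**Pages.** There are $N^q$ cold pages, one for each $q$-tuple of indices in $[N]$. There are two sets of hot pages, with signs $+1$ and $-1$. Each has $k'=N^{q'}\lfloor k/N^{q'}\rfloor$ pages, divided equally among the $q'$-tuples of indices. We also use $B+K$ control pages. All these pages fit in $A$ for large $\alpha$, and we have $k'/k\to1$ and $k/N^q\to0$.

**Requests.** Round $t$ begins with a control page naming $t\bmod B$. It then has one part for each $y\in\mathbb F_2^b$, consisting of a control page naming $y$, then $Rh$ hot requests, then $Rg$ cold requests. All indices are independent and uniform. A hot page is uniform given its indices and its sign. The sequence is cut off after $n$ requests.

To define the signs, choose independent uniform tables $x^{(0)},\dots,x^{(B-1)}:[N]\to\mathbb F_2^b$. For $t>B$, let $\lambda_t$ be the sum of $x^{(t\bmod B)}$ over the $d$ indices in rounds $t-B,\dots,t-1$, with each bit flipped independently with probability $\nu$. For $t\le B$, take $\lambda_t$ uniform.

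In round $t$, first draw independent uniform signs. Let $S_y$ be their sum in part $y$, and let $\xi^*$ maximize
$$\hat S(\xi)=\sum_y(-1)^{\xi\cdot y}S_y.$$
The actual signs in part $y$ are the drawn signs multiplied by $(-1)^{(\xi^*+\lambda_t)\cdot y}$.

**The FSP.** The machine has $B$ accumulators and one active register, each holding an element of $\mathbb F_2^b$. It also holds one sign, so it has $2K^{B+1}\le s$ states. Its transitions are as follows.

- A hot or cold page adds the $x^{(j)}$-values of its indices to accumulator $j$, for every $j$.
- The control page for residue $j$ moves accumulator $j$ into the active register $\lambda'$ and clears that accumulator.
- The control page for $y$ sets the sign to $(-1)^{\lambda'\cdot y}$.

The machine prefetches the hot set of its current sign. In round $t>B$, its hits on hot requests number
$$\tfrac12KRh+\tfrac12\hat S(\xi^*+\lambda_t+\lambda').$$
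Here $\lambda_t+\lambda'$ is the noise vector. It is independent of the drawn signs and is zero with probability at least $1-b\nu$. Since $\mathbb E\min\hat S=-\mathbb E\max\hat S$, the second term has expectation at least $\frac12(1-\varepsilon)\mathbb E\max\hat S$.

The $K$ variables $\hat S(\xi)$ are uncorrelated and have variance $KRh$. By the central limit theorem, $\mathbb E\max\hat S\sim\mu_K\sqrt{KRh}$ as $R\to\infty$.

**The online prefetcher.** Suppose first that all the $\lambda_t$ are replaced by independent uniform vectors. Then $\xi^*+\lambda_t$ is independent of the drawn signs, so the actual signs are independent and uniform. Given the past, each hot request is uniform on $2k'$ pages and each cold request is uniform on $N^q$ pages. Any prefetcher then has at most $KRh/2+K+1+o(1)$ expected hits per round.

We pass to this experiment in $Bb$ steps, replacing one bit position of $\lambda_t$ for one residue class of $t$ at each step. Within a residue class the windows of $B$ rounds are disjoint. So the bits being replaced, with their indices, form at most $n$ independent noisy XOR samples of arity $d$.

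Given such samples, a circuit can generate the remaining indices, secrets, and signs itself. It can then run $X$ and report whether a uniformly chosen request is a hit. By the hypothesis, each step changes the expected hit rate of $X$ by $o(1)$.

**The comparison.** The first $B$ rounds and an incomplete last round are negligible as $\alpha\to\infty$. Hence
$$\liminf_{\alpha\to\infty}\mathit{Excess}_X(n,s)\ge\frac{\frac12(1-\varepsilon)\mathbb E\max\hat S-(K+1)}{KR(h+g)+K+1}.$$
As $L\to\infty$, we have $KR\sim2L(q+1)/(B(hq'+gq))$. The right side is therefore asymptotic to
$$(1-\varepsilon)\sqrt{\frac{\mu_K^2B\psi}{8L}}.$$
For large $s$, we have $B\ge(1-\varepsilon)\ln s/\ln K$, so this is at least $(1-\varepsilon)^{5/2}\sqrt{\gamma(\kappa)\ln s/(2L)}$. Rescaling $\varepsilon$ proves Theorem 5. ∎

## 7. Conclusions

For $k\le\alpha/2$, as $n\to\infty$ and then $s\to\infty$, the worst-case excess fault rate of the Krishnan–Vitter prefetcher is asymptotic to $\sqrt{\Gamma(\alpha,k)\ln s/\ln n}$, and no tree prefetcher does better. For large databases, in the limits of Theorem 5 and under the noisy XOR hypothesis, polynomial time improves this bound by a factor of exactly $\sqrt2$. Under that hypothesis, the threshold at $k=\sqrt\alpha$ is a feature of efficient prefetching in general.

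Two questions remain open. Our lower bounds need many states, so they do not give the constant for a fixed small $s$. Algorithm $Q$ is also far slower than $P$, and we do not know whether any part of the factor $\sqrt2$ can be gained in constant time per prefetched page.
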